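# SPARSE NULL CONTROL OF THE PLANAR HEAT EQUATION: A SHARP CRITERION FOR RANDOMLY PLACED POINT SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a null control of the two-dimensional heat equation can be if it consists of fixed, randomly placed point sources. The domain is of class $C^2$ or a convex polygon, and it satisfies a weak eigenvalue gap condition. This condition holds for almost every rectangle and almost every small perturbation of a smooth domain. The positions are drawn independently from an arbitrarily small disc, and the total cost of the sources of index at least $N$ is required to be $O(w_N)$ for a nonincreasing sequence $w$. Almost surely, the following alternative holds for all such $w$ and all control times. If $\sum_N N^{-2}\ln\ln(1/w_N)$ converges, every initial state can be steered to zero. If it diverges, no nonzero initial state can.

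**Key words.** null controllability, directional sparsity, point sources, vector measures, rational approximation

**AMS subject classifications.** 35K05, 49K20, 93B05, 93B07

## 1. Introduction

We study the null control problem
$$
\partial_ty-\Delta y=u\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=y_0,\qquad y(T)=0.\tag{1.1}
$$
Here $I=(0,T)$, and $\Omega\subset\mathbb R^2$ is a bounded $C^2$ domain or a convex polygon. The control belongs to the space of vector measures $\mathcal M(\Omega_c,L^2(I))$, where $\Omega_c\subset\Omega$ is a closed disc. Kunisch, Pieper, and Vexler [11] proposed this space as a convex model for control by point sources with fixed positions and time-dependent intensities,
$$
u=\sum_j u_j\,\delta_{x_j},\qquad \|u\|_{\mathcal M}=\sum_j\|u_j\|_{L^2(I)}.\tag{1.2}
$$
The purpose of the model is to use few sources. We ask how few can solve (1.1).

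In one space dimension a single well-placed source suffices, by a theorem of Dolecki [8]. In the plane no finite set of points yields null controllability; see [6, Theorem 2.79] and [9, Proposition 3.3]. We therefore measure sparsity by the error made in truncating (1.2). For a sequence $1/e\ge w_1\ge w_2\ge\dots>0$, let $\mathcal U_w$ be the space of controls (1.2) such that, for some $C$,
$$
\sum_{j\ge N}\|u_j\|_{L^2(I)}\le C\,w_N\qquad\text{for all }N.\tag{1.3}
$$

We assume that the Dirichlet eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $\Omega$ satisfy, for some $m\in\mathbb N$,
$$
\lambda_{k+m}-\lambda_k\ge\exp(-k^{1/8})\qquad\text{for all }k.\tag{G}
$$
Let $x_1,x_2,\dots$ be independent and uniformly distributed in $\Omega_c$. Our main result, Theorem 5.1, states that almost surely the heat equation is null controllable with controls in $\mathcal U_w$ if and only if
$$
\sum_{N=1}^\infty\frac{\ln\ln(1/w_N)}{N^2}<\infty.\tag{1.4}
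$$
If (1.4) fails, then (1.1) has no solution in $\mathcal U_w$ for any $y_0\ne0$. For example, the doubly exponential decay $\exp(-\exp(N/(\ln N)^p))$ is attainable exactly when $p>1$. The criterion depends neither on $T$ nor on $\Omega_c$. Condition (G) is verified for typical domains in Appendix A. Some condition on the spectrum is necessary, since the result fails on the square (Remark 5.4).

Null controllability is known for controls on open sets [13], on sets of positive measure [1], and on sets of Hausdorff codimension less than one [4, 9]. The closest earlier work is that of Green, Le Balc'h, Martin, and Orsoni [9]. They construct special countable observation sets in cubes, with all points weighted equally. Finitely many actuators are treated in [2, 12] for approximate controllability and stabilization. A spectral inequality for the modes with $\lambda_k\le\Lambda$ needs at least as many points as there are modes, which is of order $\Lambda$. To reach (1.4) we must work with little more than $\ln\Lambda$ points. Thus we have to show that the time signals at different points carry essentially independent information.

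Three results lead to the criterion. The first is a rigidity estimate for sums of eigenfunctions (Theorem 3.3), which rests on the fact that meromorphic solutions of the planar Helmholtz equation have no poles. The second shows that $N$ random points, with $N$ large but at most $(\ln\Lambda)^{5/4}$, observe the modes below $\Lambda$ in time $O(1/N)$ at cost $e^{O(\Lambda/N)}$ (Proposition 4.3). The third is a converse estimate (Proposition 4.4).

Several tools are borrowed. The time iteration is that of Lebeau and Robbiano [13]. The determinant of a Gramian is a familiar measure of progress in actuator selection [16]. The idea of differentiating an approximate algebraic relation comes from zero estimates in transcendence theory [15].

Section 2 collects estimates for eigenfunctions and eigenvalues. The rigidity estimate is proved in section 3 and applied to random points in section 4. Section 5 contains the criterion and its consequences.

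## 2. Preliminaries

### 2.1. The state equation

Let $A$ be the Dirichlet Laplacian, taken positive, with real orthonormal eigenfunctions $\phi_k$. We write $\|\cdot\|$ for Hilbert space norms and set $E_\lambda=\operatorname{span}\{\phi_k:\lambda_k\le\lambda\}$. For an index set $S$, let $E_S=\operatorname{span}\{\phi_k:k\in S\}$, with orthogonal projection $\Pi_S$. We use three known facts:
$$
\#\{k:\lambda_k\le\lambda\}=\tfrac{|\Omega|}{4\pi}\lambda+O(\sqrt\lambda\ln\lambda)\quad(\lambda\to\infty),\tag{2.1}
$$
$$
\sum_{\lambda_k\le\lambda}\phi_k(x)^2\le\lambda\quad(x\in\Omega),\tag{2.2}
$$
$$
\|\psi\|\le C_{\mathbb D}\,e^{C_{\mathbb D}\sqrt\lambda}\|\psi\|_{L^2(\mathbb D)}\quad(\psi\in E_\lambda,\ \mathbb D\subset\Omega\text{ a disc}).\tag{2.3}
$$
For (2.1) see [7, Chapter VI], and for (2.3) see [1, Theorem 3]. Estimate (2.2) follows by comparison with the free heat kernel at time $1/\lambda$.

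The state belonging to $y_0\in L^2(\Omega)$ and $u\in\mathcal M(\Omega_c,L^2(I))$ is given by
$$
\langle y(t),\phi_k\rangle=e^{-\lambda_kt}(y_0,\phi_k)+\int_0^te^{-\lambda_k(t-t')}\langle u(t'),\phi_k\rangle\,dt'.\tag{2.4}
$$
By (2.2), $\sum_k\lambda_k^{-2}\phi_k(x)^2$ is bounded. Hence
$$
\|A^{-1/2}y(t)\|\le C(\|y_0\|+\|u\|_{\mathcal M}).\tag{2.5}
$$

Throughout sections 2–4 we assume (G), and all statements are made for sufficiently large $\Lambda$. The threshold for $\Lambda$ and the generic constant $C$ may depend on $\Omega$, $\Omega_c$, $m$, and the parameter $\theta$ below. The constants $C_0,c_1,K,C_*$ are absolute.

### 2.2. Propagation of smallness

Let $\mathcal O_\Lambda\subset\mathbb C^2$ be the $\Lambda^{-1/2}$-neighborhood of $\Omega_c$.

**Lemma 2.1.** *Let $\psi\in E_{2\Lambda}$, possibly with complex coefficients, and $\|\psi\|=1$.*

(i) *$\psi$ extends holomorphically to $\mathcal O_\Lambda$, with $|\psi|\le C\Lambda$.*

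(ii) *On every ball of radius $\Lambda^{-13}$ in $\mathcal O_\Lambda$ we have $\sup|\psi|\ge e^{-\Lambda^{3/5}}$.*

(iii) *Let $g$ be holomorphic on $\mathcal O_\Lambda$ with values in a Hilbert space, and $\|g\|\le1$. Suppose that $\|g\|\le\varepsilon\le e^{-\sqrt\Lambda}$ on a subset of $\Omega_c$ of measure at least $\Lambda^{-3}$. Then $\|g\|\le\varepsilon^{1/5}$ on a complex ball of radius $\Lambda^{-5}$ centered in $\Omega_c$.*

(iv) *The set $\{x\in\Omega_c:|\psi(x)|\le e^{-\Lambda^{2/3}}\}$ has measure less than $\Lambda^{-3}$.*

*Proof.* The function $e^{t\sqrt{\lambda_k}}\phi_k(x)$ is harmonic in $(x,t)$. By interior estimates there is $r_0>0$ such that, for $r\le r_0$, the function $\phi_k$ extends to the complex $r$-neighborhood of $\Omega_c$ with $|\phi_k|\le C\sqrt{\lambda_k}e^{Cr\sqrt{\lambda_k}}$. This gives (i).

For (ii), let $M(r)$ be the maximum of $|\psi|$ on the concentric ball of radius $r$. Then $M(r_0/2)\le e^{C\sqrt\Lambda}$. Applying (2.3) to finitely many fixed discs gives $M(r_0/4)\ge e^{-C\sqrt\Lambda}$. Since $\ln M$ is convex in $\ln r$, we obtain $\ln M(\Lambda^{-13})\ge-C\sqrt\Lambda\ln\Lambda$.

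In (iii) we may assume that $g$ is scalar. The given set has density at least $\Lambda^{-3}/C$ in some real disc of radius $\Lambda^{-5}$ centered in $\Omega_c$. Let $k$ be minimal with $\Lambda^{-9k/2}\le\varepsilon$, and let $p$ be the Taylor polynomial of degree less than $k$ at the center. On the complex ball of the same radius, $|g-p|\le2\varepsilon$. The Remez inequality [3] gives $|p|\le(C\Lambda^3)^k\,3\varepsilon$ on the real disc. Passing to the complex ball costs a further factor $C^k$. Thus $|g|\le\Lambda^{7k/2}\varepsilon\le\Lambda^{7/2}\varepsilon^{2/9}\le\varepsilon^{1/5}$.

Finally, (iv) follows from (ii) and from (iii) applied to $\Lambda^{-2}\psi$. ∎

### 2.3. Spectral windows

Let $(a,b)=(0,4\Lambda)$ (the *low window*), or $(a,b)=(\Lambda,\theta\Lambda)$ with a fixed $\theta\in(0,\frac14]$ (the *narrow window*). Set
$$
B=\frac{A-a}b,\qquad\beta_k=\frac{\lambda_k-a}b,\qquad\mathcal W=\{k:|\beta_k|\le\tfrac14\},\qquad n=\#\mathcal W.
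$$
By (2.1), $n$ is of order $\Lambda$ and $n\le|\Omega|\Lambda$. Put $\epsilon_\Lambda=\exp(-\Lambda^{1/7})$. Condition (G) implies
$$
\beta_{k+m}-\beta_k>2\epsilon_\Lambda\qquad(k\in\mathcal W).\tag{2.6}
$$

**Lemma 2.2.** *Let $S\subset\mathcal W$ and $z\in\mathbb C$ with $|z-\beta_k|\ge\epsilon_\Lambda$ for all $k\in S$. Then*
$$
\sum_{k\in S}\ln\frac1{|z-\beta_k|}\le|S|\ln\frac{30n}{|S|}+\Lambda^{2/3}.
$$

*Proof.* By (2.1), the number of $k\in S$ with $|z-\beta_k|<t$ is at most $\min(|S|,10nt)+C\sqrt\Lambda\ln\Lambda$. It vanishes for $t\le\epsilon_\Lambda$. Integrate this number over $(0,1)$ against $dt/t$. ∎

## 3. A rigidity estimate

For $q\in E_{\mathcal W}$ define
$$
v(q,x)=\big((B^iq)(x)\big)_{i\ge0}\in\ell^2.
$$
If $L$ denotes the left shift on $\ell^2$, then $v(Bq,x)=Lv(q,x)$. We compare the quantities
$$
d_r(q,x)=\min_Q\|v(Q(B)q,x)\|,\qquad d_r(q)=\min_Q\|Q(B)q\|,
$$
where $Q$ ranges over the monic complex polynomials of degree $r$. Both are nonincreasing in $r$. The Gram–Schmidt procedure shows that
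$$
\|v(q,x)\wedge v(Bq,x)\wedge\dots\wedge v(B^{r-1}q,x)\|=\prod_{i<r}d_i(q,x).\tag{3.1}
$$

If $d_r(q,x)$ is small, then $((z-B)^{-1}q)(x)$ is close to a rational function of $z$ with $r$ poles, as in Kronecker's theorem on Hankel matrices. We show that these poles essentially cannot move with $x$.

### 3.1. Removal of poles

Let $\varrho=\Lambda^{-8}$.

**Lemma 3.1.** *Let $h$ be holomorphic on $\{|\omega|\le\Lambda/2\}\subset\mathbb C$, with $|h|\le1$ and $|h(0)|\ge\kappa=\Lambda^{-D}$. Then $h$ has at most $2D$ zeros in $\{|\omega|\le6\}$. If $|\omega|\le3$ and $\omega$ has distance at least $\varrho$ from the zeros, then $|h(\omega)|\ge\kappa^{21}$.*

*Proof.* Divide $h$ by the Blaschke factors, for the disc of radius $\Lambda/2$, of its zeros in $\{|\omega|\le6\}$. Each factor has modulus at most $12/\Lambda$ at $0$, so there are at most $2D$ of them. Each has modulus at least $\Lambda^{-9}$ at $\omega$. By Harnack's inequality the quotient has modulus at least $\kappa^3$ at $\omega$. ∎

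Write $\xi=(\zeta,\eta)\in\mathbb C^2$.

**Lemma 3.2.** *Let $\kappa=\Lambda^{-D}$ with an integer $1\le D\le\Lambda^{3/2}$, and let $\Lambda^{-30}\le|\mu|\le1$. Let $P,Q,g$ be holomorphic and bounded by $1$ on $\{|\xi|\le\Lambda\}$. Assume that $|Q(0)|\ge\kappa$ and that*
$$
\big|Q^3\big((\partial_\zeta\partial_\eta+\mu)(P/Q)-g\big)\big|\le\kappa^{4000}
$$
*on this ball. Then there is a polynomial $F$ with $|P-QF|\le\kappa^{46}$ on $\{|\xi|\le2/\Lambda\}$.*

*Proof. Step 1: choice of a center.* Let $Z=\{Q=0\}$. By Jensen's formula, $Z\cap\{|\xi|\le4\}$ has area at most $C\ln(1/\kappa)\le C\Lambda^2$. By Lelong's inequality, the part of $Z$ in a ball of radius $\varrho$ centered on $Z$ has area at least $\pi\varrho^2$; see [5, section 15]. A covering argument shows that the points of $\{|\xi|\le2\}$ within $4\varrho$ of $Z$ fill a volume of at most $C\Lambda^2\varrho^2$.

The set
$$
\Gamma=\{0\}\cup\{|\zeta|=1,\ \eta=0\}\cup\{\zeta=0,\ |\eta|=1\}
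$$
has a $\varrho$-net of $C/\varrho$ points. So the points $\xi_0$ with $|\xi_0|\le1/\Lambda$ and $\operatorname{dist}(\xi_0+\Gamma,Z)<3\varrho$ fill a volume of at most $C\Lambda^{-6}$. The ball $\{|\xi_0|\le1/\Lambda\}$ has volume of order $\Lambda^{-4}$, and we choose $\xi_0$ in it outside this set.

Lemma 3.1, applied on lines through $0$, gives $|Q|\ge\kappa^{21}$ within distance $2\varrho$ of $\xi_0+\Gamma$. Move the origin to $\xi_0$. Within $2\varrho$ of $\Gamma$, the function $R=P/Q$ then satisfies
$$
|R|\le\kappa^{-21},\qquad|\partial_\zeta\partial_\eta R+\mu R-g|\le\varepsilon:=\kappa^{3937}.\tag{3.2}
$$

*Step 2: the coordinate axes.* Let $p$ be the number of zeros of $Q(\cdot,0)$ in the unit disc. Lemma 3.1 gives $p\le42D$. For $|\eta|\le\varrho$ put
$$
M_j(\eta)=\frac1{2\pi i}\oint_{|\zeta|=1}\zeta^jR(\zeta,\eta)\,d\zeta.
$$
The corresponding moments of $g$ vanish. Integration by parts in (3.2) therefore gives
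$$
|\mu M_0|\le\varepsilon,\qquad|\mu M_j-jM_{j-1}'|\le\varepsilon\quad(j\ge1).
$$
Cauchy's estimate on the discs $|\eta|\le\varrho(1-j/p)$ and induction yield $|M_j(0)|\le\Lambda^{42(j+1)}\varepsilon$ for $j<p$.

Write $R(\cdot,0)=R_++R_-$, where $R_-$ is the sum of the principal parts in the unit disc. Then $R_-=\sum_jM_j(0)\zeta^{-j-1}$ for $|\zeta|\ge1$. Let $H$ be the monic polynomial with the $p$ zeros above. The product $HR_-$ is a polynomial whose coefficients involve only the moments with $j<p$. Moreover, $|H|\ge\varrho^p$ on the unit circle and on $\{|\zeta|\le\varrho\}$. On both sets we obtain
$$
|R_-|\le p\,2^p\Lambda^{50p}\varepsilon\le\Lambda^{51p}\varepsilon\le\varrho^{J},\qquad J:=150D.
$$
By the maximum principle, $|R_+|\le\kappa^{-21}+1$ on the unit disc. Hence the Taylor coefficients $R_{ij}$ of $R$ at $0$ satisfy $|R_{i0}|\le\kappa^{-21}+2$ for $i\le J$. By symmetry the same bound holds for $R_{0i}$.

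*Step 3: the remaining coefficients.* Cauchy's estimate in (3.2), on the bidisc of radius $\varrho$, gives
$$
|(i+1)(j+1)R_{i+1,j+1}+\mu R_{ij}|\le2\qquad(i+j\le J).
$$
Thus $|R_{ij}|\le\kappa^{-22}$ for $i+j\le J$. Let $F$ be the Taylor polynomial of $R$ of degree less than $J$. Then $P-QF$ vanishes to order $J$ at $0$ and is bounded by $\kappa^{-27}$ on the unit ball. By the Schwarz lemma it is bounded by $\kappa^{-27}(3/\Lambda)^J\le\kappa^{46}$ on $\{|\xi|\le3/\Lambda\}$. This ball contains the one in the statement. ∎

### 3.2. From single points to the whole domain

Put $C_0=10^8$. We call a pair $(\rho,s)$ *admissible* if
$$
\rho\in\mathbb N,\qquad\Lambda^{3/4}\le\rho\le\Lambda^{3/2},\qquad C_0\rho\le s\le\rho\ln\Lambda.
$$

**Theorem 3.3.** *Let $(\rho,s)$ be admissible, and let $q\in E_{\mathcal W}$ with $\|q\|=1$. If $d_\rho(q,x)\le e^{-s}$ on a subset of $\Omega_c$ of measure at least $\Lambda^{-3}$, then*
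$$
d_{C_0\rho}(q)\le e^{-s/C_0}.
$$

*Proof.* Replace $q$ by $\Lambda^{-2}q$. Then the vectors $v_j(x)=v(B^jq,x)$ have norm at most $1$ on $\mathcal O_\Lambda$. Set $W_r=v_0\wedge\dots\wedge v_{r-1}$, $W_0=1$, and $\delta=e^{-s/20}$.

*Step 1: a denominator that is holomorphic in $x$.* By (3.1), $\|W_{2\rho}\|\le e^{-s\rho}$ on the given set. Lemma 2.1(iii) gives $\|W_{2\rho}\|\le e^{-s\rho/5}$ on a complex ball $\{|x-x_0|\le\Lambda^{-5}\}$. Let $(r,x_*)$ maximize
$$
\delta^{-r}\|W_r(x)\|\exp(-\Lambda^9|x-x_0|)
$$
over $0\le r\le2\rho$ and over this ball. The maximum is at least $1$. Therefore $r<2\rho$ and $|x_*-x_0|\le\Lambda^{-6}\ln\Lambda$. With $W_*=W_r(x_*)$, maximality implies
$$
\|W_r(x)\|\le e\|W_*\|,\qquad\|W_{r+1}(x)\|\le e\delta\|W_*\|\qquad(|x-x_*|\le\Lambda^{-9}).\tag{3.3}
$$

For these $x$ define
$$
Q^\circ(x,z)=\|W_*\|^{-2}\big((zv_0-v_1)\wedge\dots\wedge(zv_{r-1}-v_r),\,W_*\big).
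$$
The exterior product is the image of $W_r(x)$ under the $r$th exterior power of $z-L$. Hence $|Q^\circ|\le e(1+|z|)^r$. Also, $Q^\circ(x_*,\cdot)$ is the characteristic polynomial of a compression of $L$, so it is monic with zeros in the closed unit disc. Laplace expansion gives
$$
(Q^\circ(x,L)v_0,\chi)=\|W_*\|^{-2}(W_{r+1},W_*\wedge\chi)\qquad(\chi\in\ell^2).
$$
By (3.3), $\|Q^\circ(x,L)v_0(x)\|\le e\delta$.

Set $Q=e^{-4\rho}z^\rho Q^\circ$ and $Q_*=Q(x_*,\cdot)$. Then
$$
|Q|\le1\ \text{ and }\ |Q_*(z)|\le|z|^\rho\quad(|z|\le3),\qquad|Q_*(z)|\ge e^{-4\rho}\quad(|z|\ge2).\tag{3.4}
$$
Consider
$$
f(x,z)=((z-B)^{-1}q)(x)=\sum_{i\ge0}(B^iq)(x)\,z^{-i-1}.
$$
Write $Qf=P+\mathcal E$, where $P$ is the polynomial part in $z$. The coefficient sequence of $\mathcal E$ is $Q(x,L)v_0$. Thus $|\mathcal E|\le2e^{-4\rho}\delta$ for $|z|\ge2$, and $|P|\le1$ for $|z|\le3$.

*Step 2: the equation.* Introduce the coordinates
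$$
x=x_*+\Lambda^{-11}\Big(\frac{\zeta+\eta}2,\frac{\zeta-\eta}{2i}\Big),\qquad|\xi|\le2\Lambda.
$$
The identity $(z-B)f=q$ becomes
$$
(\partial_\zeta\partial_\eta+\mu)f=g,\qquad\mu=\tfrac14\Lambda^{-22}(a+bz),\quad g=\tfrac14\Lambda^{-22}bq.
$$
The function $Q^3((\partial_\zeta\partial_\eta+\mu)(P/Q)-g)$ is holomorphic in $\xi$ and polynomial in $z$. On $|z|=3$ it equals $-Q^3(\partial_\zeta\partial_\eta+\mu)(\mathcal E/Q)$. By Cauchy's estimate and the maximum principle, it is bounded by $\delta$ for $|\xi|\le\Lambda$ and $|z|\le3$.

Let $D=\lfloor s/(80000\ln\Lambda)\rfloor$ and $\kappa=\Lambda^{-D}$. Then
$$
1\le D\le\rho,\qquad\delta\le\kappa^{4000},\qquad\kappa\le e^{-s/10^5}\le e^{-1000\rho}.
$$
If $|z|\le3$ and $|Q_*(z)|\ge\kappa$, then $|z|\ge1/\Lambda$ by (3.4). Hence $\Lambda^{-30}\le|\mu|\le1$ for both windows. For each such $z$, Lemma 3.2 provides a polynomial $F_z$ with
$$
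|P(\xi,z)-Q(\xi,z)F_z(\xi)|\le\kappa^{46}\qquad(|\xi|\le2/\Lambda).\tag{3.5}
$$

*Step 3: integration in $z$.* Fix $\xi=\omega_0\mathbf e$, with a unit vector $\mathbf e\in\mathbb C^2$ and $|\omega_0|\le1/(2\Lambda)$. Divide the square $\mathcal Q=[-2,2]^2\subset\mathbb C$ into congruent closed squares of side between $\kappa^{23}/2$ and $\kappa^{23}$. Their edges have total length at most $C\kappa^{-23}$. Note that $|\partial_zQ|\le6$ on $\mathcal Q$.

Call a small square *good* if $|Q_*|\ge\kappa$ on it. On the other squares $|Q_*|\le2\kappa$. By (3.4), all squares that meet $\partial\mathcal Q$ are good.

Let $\Sigma$ be a good square. Apply Lemma 3.1 with $z$ at its center. We find a circle $\gamma_\Sigma$ about $0$, of radius in $[1/\Lambda,2/\Lambda]$, such that $|Q(\omega\mathbf e,z)|\ge\kappa^{22}$ for all $\omega\in\gamma_\Sigma$ and $z\in\Sigma$. The function
$$
R_\Sigma(z)=\frac1{2\pi i}\oint_{\gamma_\Sigma}\frac{P(\omega\mathbf e,z)}{Q(\omega\mathbf e,z)}\,\frac{d\omega}{\omega-\omega_0}
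$$
is holomorphic on $\Sigma$ and bounded by $2\kappa^{-22}$. By (3.5), $|R_\Sigma(z)-F_z(\xi)|\le2\kappa^{24}$. So the functions of two adjacent good squares differ by at most $4\kappa^{24}$ on the common edge. On $\partial\mathcal Q$ we have $P/Q=f-\mathcal E/Q$, and hence $|R_\Sigma(z)-f(\xi,z)|\le\kappa$.

Now add the identities $\oint_{\partial\Sigma}Q_*^{46}R_\Sigma\,dz=0$ over all good squares. Edges between two good squares contribute at most $C\kappa^{24-23}$. The other interior edges contribute at most $C\kappa^{46-22-23}$. Consequently,
$$
|(Q_*(B)^{46}q)(\xi)|=\Big|\frac1{2\pi i}\oint_{\partial\mathcal Q}Q_*(z)^{46}f(\xi,z)\,dz\Big|\le C\kappa\qquad\big(|\xi|\le\tfrac1{2\Lambda}\big).
$$
Lemma 2.1(ii) gives $\|Q_*(B)^{46}q\|\le C\kappa e^{\Lambda^{3/5}}$. The polynomial $e^{184\rho}Q_*^{46}$ is monic of degree at most $138\rho$. For the original $q$ we conclude that $d_{138\rho}(q)\le e^{185\rho}\kappa\le\kappa^{1/2}\le e^{-s/C_0}$. ∎

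*Remark 3.4.* This argument is specific to the plane. In three dimensions, $(z-x_1-ix_2)^{-1}\cos(\sqrt z\,x_3)$ solves the Helmholtz equation and has a moving pole. We make no claim in that case.

## 4. Random point sources

From now on $x_1,x_2,\dots$ are independent and uniformly distributed in $\Omega_c$.

### 4.1. The effect of one point

Let $c_1=1/(2C_0^2)$. For a real subspace $V\subset E_{\mathcal W}$ with orthogonal projection $\Pi_V$, put
$$
S_s(V)=\{k:\|\Pi_V\phi_k\|\ge e^{-c_1s}\},\qquad n(\rho,s)=90\,n\,e^{-c_1s/\rho}+C_0(m+1)\rho.
$$

**Lemma 4.1.** *Let $(\rho,s)$ be admissible and $|S_s(V)|>n(\rho,s)$. Then there is a unit vector $q\in V$ such that $d_\rho(q,x)>e^{-s}$ for all $x\in\Omega_c$ outside a set of measure at most $\Lambda^{-3}$.*

*Proof.* There is a unit vector $q\in V$ with $|(q,\phi_k)|\ge\Lambda^{-2}\|\Pi_V\phi_k\|$ for all $k$. Indeed, a uniformly distributed unit vector fails with probability at most $2n^{3/2}\Lambda^{-2}<1$.

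Suppose that this $q$ violates the conclusion. Theorem 3.3 gives a monic $Q$ of degree $r=C_0\rho$ with $\|Q(B)q\|\le e^{-s/C_0}$. Hence $|Q(\beta_k)|\le e^{-s/(2C_0)}$ for $k\in S_s(V)$.

Remove from $S_s(V)$ the indices for which $\beta_k$ lies within $\epsilon_\Lambda$ of a zero of $Q$. By (2.6) there are at most $mr$ of them. Let $S$ be the remaining set. Applying Lemma 2.2 to each zero gives
$$
\frac{s}{2C_0}|S|\le r\Big(|S|\ln\frac{30n}{|S|}+\Lambda^{2/3}\Big).
$$
So either $|S|\le r$ or $|S|\le90ne^{-c_1s/\rho}$. In both cases $|S_s(V)|\le n(\rho,s)$, which is a contradiction. ∎

### 4.2. Observability

In this subsection we use the low window, so that $E_{\mathcal W}=E_\Lambda$. Put
$$
O_N(\varphi)^2=\sum_{j\le N}\|v(\varphi,x_j)\|^2.
$$
Then $O_N(B\varphi)\le O_N(\varphi)\le\sqrt{2N\Lambda}\,\|\varphi\|$.

**Lemma 4.2.** *Let $(\rho,s)$ be admissible, $S\subset\mathcal W$, and $5|S|/\rho<N\le\sqrt\Lambda$. With probability at least $1-\Lambda^{-2}$ there is $S'\subset S$ such that $|S'|\le n(\rho,s)$ and*
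$$
\|\varphi-\Pi_{S'}\varphi\|\le e^{2s}O_N(\varphi)+\Lambda e^{-c_1s}\|\varphi\|\qquad(\varphi\in E_S).\tag{4.1}
$$

*Proof.* Let $V_l\subset E_S$ be spanned by the eigenvectors of the quadratic form $O_l^2$ on $E_S$ with eigenvalue at most $e^{-4s}$. Splitting $\varphi$ along $V_l$ and its orthogonal complement shows that (4.1) holds with $S'=S_s(V_l)$, for every $l\le N$. It remains to find an $l$ for which this set is small.

Let $G_l$ be the operator on $E_S$ associated with the form $O_l^2+e^{-4s}\|\cdot\|^2$. Fix $x_1,\dots,x_l$ and suppose that $|S_s(V_l)|>n(\rho,s)$. Take $q\in V_l$ from Lemma 4.1. Then $(G_lB^iq,B^iq)\le2e^{-4s}$ for all $i$. With conditional probability at least $1-C\Lambda^{-3}$ we have $d_\rho(q,x_{l+1})>e^{-s}$. In that case, define $Y\varphi=v(G_l^{-1/2}\varphi,x_{l+1})$. Testing its $\rho$th exterior power on the vectors $G_l^{1/2}B^iq$, $i<\rho$, and using (3.1), we obtain
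$$
\frac{\det G_{l+1}}{\det G_l}=\det(\mathrm{Id}+Y^*Y)\ge\|{\wedge^\rho}Y\|^2\ge\frac{e^{-2s\rho}}{(2e^{-4s})^\rho}\ge e^{s\rho}.
$$
This cannot happen for all $l<N$, because $\det G_N/\det G_0\le(1+2N\Lambda e^{4s})^{|S|}\le e^{5s|S|}$. ∎

**Proposition 4.3.** *There are an absolute constant $C_*$ and a number $N_0=N_0(m)$ with the following property. Let $N_0\le N\le(\ln\Lambda)^{5/4}$ and $\tau=C_*|\Omega|/N$. With probability at least $1-\Lambda^{-1}$,*
$$
\|\varphi\|\le e^{\tau\Lambda}\max_{j\le N}\|(e^{-tA}\varphi)(x_j)\|_{L^2(0,\tau)}\qquad\text{for all }\varphi\in E_\Lambda.\tag{4.2}
$$

*Proof. Step 1: reduction to few modes.* Let $\gamma=c_1/8$. Fix an integer $K\ge2C_0$ such that
$$
90\exp(-c_1K\gamma^{-i}/2)\le\tfrac12\gamma^{3i+3}\qquad\text{for all }i\ge0.\tag{4.3}
$$
Put $N'=N/20$, let $i_*$ be minimal with $\gamma^{i_*}\le N'^{-2/3}$, and set
$$
\rho_i=\lceil\gamma^{2i}n/N'\rceil,\qquad s_i=K\gamma^in/N'.
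$$
For $i<i_*$ we have $K\gamma^{-i}/2\le s_i/\rho_i\le K(\ln\Lambda)^{5/6}$, and the pair $(\rho_i,s_i)$ is admissible. Moreover, $\gamma^iN'>N'^{1/3}$. Together with (4.3), this gives $n(\rho_i,s_i)\le\gamma^{3i+3}n$ if $N_0$ is large.

Starting from $S_0=\mathcal W$, apply Lemma 4.2 for $i=0,\dots,i_*-1$, each time with at most $6\gamma^iN'$ new points. We obtain sets $S_0\supset\dots\supset S_{i_*}$ with $|S_i|\le\gamma^{3i}n$. Estimate (4.1) holds for $(S,S',s)=(S_i,S_{i+1},s_i)$. At least $2m$ of the $N$ points are still unused.

*Step 2: the last set.* Write $S_*=S_{i_*}$. For $k\in S_*$ let $S(k)=\{j\in S_*:|j-k|<m\}$. Evaluate the $\phi_j$, $j\in S(k)$, at $|S(k)|\le2m-1$ unused points to form a square matrix. As a function of its last point, each leading minor is a sum of eigenfunctions whose norm is at least the modulus of the preceding minor. By Lemma 2.1(iv), outside an event of probability $C\Lambda^{-2}$, the determinants have modulus at least $e^{-(2m-1)\Lambda^{2/3}}$ for all $k$. Cramer's rule then gives
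$$
\|\psi\|\le e^{2m\Lambda^{2/3}}O_N(\psi)\qquad(\psi\in E_{S(k)}).
$$
For $\varphi\in E_{S_*}$, apply this to $\psi=\prod_{j\in S_*\setminus S(k)}(B-\beta_j)\varphi$. We have $O_N(\psi)\le2^{|S_*|}O_N(\varphi)$. By (2.6) and Lemma 2.2 this bounds $(\varphi,\phi_k)$, and summation over $k$ gives
$$
\|\varphi\|\le\exp\Big(|S_*|\ln\frac{60n}{|S_*|}+(2m+2)\Lambda^{2/3}\Big)O_N(\varphi)\le e^{4s_{i_*}}O_N(\varphi).
$$
The last inequality holds for large $N_0$, since $\gamma^{2i_*}\ln(60\gamma^{-3i_*})=O(N^{-4/3}\ln N)$.

*Step 3: backward induction.* Suppose that $\|\cdot\|\le e^{4s_{i+1}}O_N$ on $E_{S_{i+1}}$. For $\varphi\in E_{S_i}$ it follows that
$$
\|\varphi\|\le e^{4s_{i+1}}\big(O_N(\varphi)+2\Lambda\|\varphi-\Pi_{S_{i+1}}\varphi\|\big).
$$
Insert (4.1). Since $4s_{i+1}=c_1s_i/2$, the term containing $\|\varphi\|$ can be absorbed. Hence $\|\varphi\|\le e^{4s_i}O_N(\varphi)$. For $i=0$ this gives
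$$
\|\varphi\|\le e^{80K|\Omega|\Lambda/N}O_N(\varphi)\qquad(\varphi\in E_\Lambda).\tag{4.4}
$$

*Step 4: time signals.* Suppose that a unit vector $\varphi$ violates (4.2). The functions $f_j(z)=((z-B)^{-1}\varphi)(x_j)$ are bounded by $4\sqrt\Lambda$ for $|z|\ge\frac12$. For $\omega\in[1,2]$, splitting the following integral at $\tau$ gives
$$
|f_j(-\omega)|=\Big|4\Lambda\int_0^\infty e^{-4\Lambda\omega t}(e^{-tA}\varphi)(x_j)\,dt\Big|\le4\sqrt\Lambda\,e^{-\tau\Lambda}.
$$
By the two-constants theorem, $|f_j|\le4\sqrt\Lambda e^{-\vartheta\tau\Lambda}$ on the unit circle, with an absolute $\vartheta>0$. Parseval's identity gives the same bound for $\|v(\varphi,x_j)\|$. This contradicts (4.4) if $C_*=100K/\vartheta$. ∎

### 4.3. Absence of short relations

Now take the narrow window with $\theta=e^{-2K-4}/16$. For a polynomial $P$, let $\|P\|_\infty$ be its maximum modulus on the unit circle. We enlarge $N_0$ if necessary.

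**Proposition 4.4.** *Let $N_0\le N\le(\ln\Lambda)^2$ and $\rho=\lfloor n/(8KN)\rfloor$. With probability at least $1-\Lambda^{-1}$, all complex polynomials $P_1,\dots,P_N$ of degree at most $\rho$ satisfy*
$$
\max_{k\in\mathcal W}\Big|\sum_{l\le N}P_l(\beta_k)\phi_k(x_l)\Big|\ge e^{-(K+2)\rho}\max_{l\le N}\|P_l\|_\infty.\tag{4.5}
$$

*Proof.* The pair $(\rho,s)$ with $s=K\rho$ is admissible. Fix $j\le N$ and the points $x_l$, $l\ne j$. The space
$$
V=\{q\in E_{\mathcal W}:(B^iq)(x_l)=0\ \text{ for }0\le i<4s,\ l\le N,\ l\ne j\}
$$
has dimension at least $n/2$. Since $\sum_k\|\Pi_V\phi_k\|^2=\dim V$, we have $|S_s(V)|\ge n/3>n(\rho,s)$. Lemma 4.1 gives a unit vector $q\in V$ such that $d_\rho(q,x_j)>e^{-s}$ with probability at least $1-C\Lambda^{-3}$. Assume that this holds for every $j$.

Normalize so that $\|P_j\|_\infty=\max_l\|P_l\|_\infty=1$, and take the vector $q$ belonging to this $j$. Let $M$ be the left side of (4.5). Expansion in eigenfunctions gives
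$$
\Big\|\sum_lP_l(L)v(q,x_l)\Big\|\le2\sqrt n\,M.
$$
Since $\|P_l(L)\|\le1$ and $q\in V$, the terms with $l\ne j$ have total norm at most $\Lambda4^{-4s}$.

Factor $P_j=cP'\prod_i(1-z/z_i)$, where $P'$ is monic with zeros in $\{|z|\le2\}$ and all $|z_i|>2$. Let $p'$ and $p''$ be the degrees of $P'$ and of the product. Then $1\le|c|\,3^{p'}(3/2)^{p''}$ and $\|(1-L/z_i)^{-1}\|\le2$. Therefore
$$
\|P_j(L)v(q,x_j)\|\ge3^{-\rho}d_\rho(q,x_j)\ge3^{-\rho}e^{-s}.
$$
Thus $2\sqrt nM\ge3^{-\rho}e^{-s}-\Lambda4^{-4s}$, which implies (4.5). ∎

## 5. Null control

### 5.1. The criterion

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded $C^2$ domain or a convex polygon satisfying* (G). *Let $x_1,x_2,\dots$ be independent and uniformly distributed in a closed disc $\Omega_c\subset\Omega$. Almost surely, the following holds for every $T>0$ and every sequence $1/e\ge w_1\ge w_2\ge\dots>0$.*

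(a) *If* (1.4) *holds, there is a constant $C$ such that, for every $y_0\in L^2(\Omega)$, problem* (1.1) *has a solution $u=\sum_ju_j\delta_{x_j}$ with*
$$
\sum_{j\ge N}\|u_j\|_{L^2(I)}\le C\,w_N\|y_0\|\qquad\text{for all }N.
$$

(b) *If* (1.4) *fails, then $y_0\in L^2(\Omega)$, $u\in\mathcal U_w$, and $y(T)=0$ imply $y_0=0$ and $u=0$.*

*Proof.* Put $\Lambda_l=e^l$. By the Borel–Cantelli lemma, almost surely (4.2) and (4.5) hold at $\Lambda=\Lambda_l$ for all large $l$ and all $N$ in the respective ranges. Fix such a sequence of points.

Let $\alpha_N=\ln\ln(1/w_N)$ and $\nu(t)=\#\{N:\alpha_N\le t\}$, which may be infinite. For every $c>0$,
$$
\sum_{l\ge1}\ \sum_{N>\nu(cl)}N^{-2}=\sum_NN^{-2}\,\#\{l\ge1:cl<\alpha_N\}.
$$
Hence (1.4) is equivalent to
$$
\sum_l\frac1{1+\nu(cl)}<\infty.\tag{5.1}
$$

*Part* (a). Set $N_l=\min(\nu(l/2),\lfloor l^{5/4}\rfloor)$ and $\tau_l=C_*|\Omega|/N_l$. For large $l$, the times $\tau_l$ are nonincreasing and summable, and $\tau_l\Lambda_l\ge e^{(l+1)/2}$. Choose a large $l_0$ with $7\sum_{l\ge l_0}\tau_l\le T$.

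We use consecutive stages of length $7\tau_l$, $l\ge l_0$. Let $y^l$ be the state at the start of stage $l$. By (4.2) and the Hahn–Banach theorem, there is a control $u^l$ at $x_1,\dots,x_{N_l}$ which annihilates the modes with $\lambda_k\le\Lambda_l$ in time $\tau_l$ and satisfies
$$
\|u^l\|_{\mathcal M}\le e^{\tau_l\Lambda_l}\|y^l\|.
$$
For the rest of the stage the control is zero. By (2.5),
$$
\|y^{l+1}\|\le C\sqrt{\Lambda_l}\,e^{-5\tau_l\Lambda_l}\|y^l\|\le e^{-4\tau_l\Lambda_l}\|y^l\|.\tag{5.2}
$$
Since $\tau_{l+1}\Lambda_{l+1}\le3\tau_l\Lambda_l$, we obtain
$$
\|u^l\|_{\mathcal M}\le C\exp(-e^{l/2})\|y_0\|\qquad(l\ge l_0).\tag{5.3}
$$
By (2.4) and (5.2), the control $u=\sum_lu^l$ solves (1.1). A source of index at least $N$ is active in stage $l$ only if $\alpha_N\le l/2$, that is, only if $\exp(-e^{l/2})\le w_N$. Summing (5.3) over these stages proves (a).

*Part* (b). Define
$$
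U_j(z)=\int_0^Te^{-z(T-t)}u_j(t)\,dt.
$$
Then $U=(U_j)_j$ is an entire function with values in $\ell^1$, and $\sum_{j\ge N}|U_j(z)|\le Cw_N$ for $\operatorname{Re}z\ge0$. The condition $y(T)=0$ reads
$$
\sum_jU_j(\lambda_k)\phi_k(x_j)=-e^{-T\lambda_k}(y_0,\phi_k)\qquad\text{for all }k.\tag{5.4}
$$
It suffices to show that $u=0$. Suppose that $u_{j_0}\ne0$, and put $t_0=T-\sup\operatorname{supp}u_{j_0}<T$. The classical asymptotics of Laplace transforms of compactly supported functions [10, sections 16.1 and 16.3] give
$$
\Lambda^{-1}\ln|U_{j_0}(\Lambda z)|\to-t_0\operatorname{Re}z\quad\text{in }L^1_{\rm loc}(\operatorname{Re}z>0)\quad\text{as }\Lambda\to\infty.\tag{5.5}
$$

We first select a scale at which $U$ has few zeros, in the sense of potential theory. The function $\ln\|U\|_{\ell^1}$ is subharmonic and bounded above in the right half-plane. Its Riesz measure $\sigma$ therefore satisfies the Blaschke condition. With $\mathbb D_l=\{|z-\Lambda_l|<\Lambda_l/2\}$, this gives $\sum_l\sigma(\mathbb D_l)/\Lambda_l<\infty$.

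Let $N_l=\bar N+\nu(2l)$, where $\bar N\ge N_0$ is chosen below. Since (5.1) fails, $\sum_l1/N_l$ diverges, even when restricted to the $l$ with $N_l\le l^2$. Thus there are arbitrarily large $l$ with
$$
N_l\le l^2\qquad\text{and}\qquad\sigma(\mathbb D_l)\le\rho/2,
$$
where $\rho$, of order $\Lambda_l/N_l$, is the degree in Proposition 4.4. Fix such an $l$ and omit the index.

By the Riesz decomposition, there is a holomorphic $h$ on $\mathbb D$ such that $\tilde U=e^{-h}U$ satisfies
$$
\ln\|\tilde U(z)\|_{\ell^1}=\int_{\mathbb D}\ln\frac{|z-z'|}\Lambda\,d\sigma(z')\le0.
$$
Averaging over the circle $|z-\Lambda|=\theta\Lambda$ shows that
$$
\max_{|z-\Lambda|=\theta\Lambda}\|\tilde U(z)\|_{\ell^1}\ge\theta^{\rho/2}.\tag{5.6}
$$
We have $\operatorname{Re}h\ge\ln|U_{j_0}|$. The mean value property and (5.5) give $\operatorname{Re}h(z)\ge-t_0\operatorname{Re}z-o(\Lambda)$, uniformly for $|z-\Lambda|\le\Lambda/4$. Also, $w_{N+1}\le e^{-\Lambda^2}$. For these $z$ and for $k\in\mathcal W$, we infer with (5.4) that
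$$
\sum_{j>N}|\tilde U_j(z)|\le Ce^{2T\Lambda-\Lambda^2},\qquad\Big|\sum_j\tilde U_j(\lambda_k)\phi_k(x_j)\Big|\le e^{-(T-t_0)\Lambda/2}.
$$
Since $\rho\le|\Omega|\Lambda/\bar N$, we can fix $\bar N$, independently of $l$, so that both bounds are at most $\theta^\rho$.

For $j\le N$, let $P_j$ be the Taylor polynomial of degree $\rho$ of $\beta\mapsto\tilde U_j(\Lambda+\theta\Lambda\beta)$. By Cauchy's estimate in $\ell^1$, the vector $(P_1,\dots,P_N,0,\dots)$ differs from $\tilde U$ by at most $2(2\theta)^\rho$ for $|\beta|\le1$. With (5.6) and (2.2) we get
$$
\max_j\|P_j\|_\infty\ge\frac{\theta^{\rho/2}}{2N},\qquad\max_{k\in\mathcal W}\Big|\sum_{j\le N}P_j(\beta_k)\phi_k(x_j)\Big|\le(3\theta)^\rho=\big(\tfrac34\big)^\rho e^{-(K+2)\rho}\theta^{\rho/2}.
$$
For large $l$ this contradicts (4.5). ∎

Part (b) is also a uniqueness theorem for an inverse source problem. If (1.4) fails, the final state alone determines both $y_0$ and $u\in\mathcal U_w$.

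### 5.2. Consequences

We keep the hypotheses of Theorem 5.1. The first corollary shows that any extension of the time horizon compensates for the cost of the sparsity constraint (1.3).

**Corollary 5.2.** *Almost surely, the following holds whenever* (1.4) *is satisfied. Let $u^*\in\mathcal M(\Omega_c,L^2(0,T'))$ steer $y_0$ to zero at a time $T'<T$. For every $\delta>0$, problem* (1.1) *has a solution $u\in\mathcal U_w$ with $\|u\|_{\mathcal M}\le\|u^*\|_{\mathcal M}+\delta$.*

*Proof.* Move the mass of $u^*$ in each Voronoi cell of $x_1,\dots,x_N$ to the corresponding point. This does not increase the norm. The points are almost surely dense in $\Omega_c$. By (2.4) and dominated convergence, the resulting state at time $(T+T')/2$ tends to zero in $L^2(\Omega)$ as $N\to\infty$. Apply Theorem 5.1(a) on the remaining time interval. ∎

**Corollary 5.3.** *Almost surely, for every $T>0$ there is $M$ with the following property. For all small $\varepsilon>0$ and all $y_0\in L^2(\Omega)$, a control at the first*
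$$
N=\Big\lceil30C_*\frac{|\Omega|}T\ln\ln\frac1\varepsilon\Big\rceil
$$
*points achieves $\|y(T)\|\le\varepsilon\|y_0\|$ with $\|u\|_{\mathcal M}\le M\|y_0\|$.*

*Proof.* Repeat the proof of part (a) with $N_l=\min(N,\lfloor l^{5/4}\rfloor)$, and stop after stage $l_1=\lceil2\ln\ln(1/\varepsilon)\rceil$. The time used is at most
$$
7C_*|\Omega|\Big(\frac{l_1}N+\sum_{l\ge l_0}\lfloor l^{5/4}\rfloor^{-1}\Big)\le T
$$
for a large $l_0$ independent of $\varepsilon$. The two estimates follow from (5.2) and (5.3). ∎

*Remark 5.4.* Theorem 5.1(a) fails on the square, for every choice of points. By the formula for the number of representations as a sum of two squares, there are arbitrarily large eigenvalues $\lambda$ of multiplicity greater than $N=\lceil(\ln\lambda)^3\rceil$. Let $y_0$ be a corresponding normalized eigenfunction that vanishes at $x_1,\dots,x_N$. The conclusion of (a) would give $e^{-T\lambda}\le C\sqrt\lambda\,w_N$. This is false for $w_N=\exp(-e^{\sqrt N})$, which satisfies (1.4).

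## Appendix A. The gap condition

On a rectangle with sides $L_1,L_2$, consecutive eigenvalues differ by $\pi^2(p/L_1^2+p'/L_2^2)$ with integers $|p|,|p'|\le Ck$, not both zero. Thus (G) holds if $L_1^2/L_2^2$ is irrational and not a Liouville number. This covers almost every rectangle.

For smooth domains we need a quantitative form of Micheletti's theorem on generic simplicity [14]. Let $\Omega_0$ be a bounded $C^\infty$ domain, scaled so that $\overline{\Omega}_0\subset(-\pi,\pi)^2$. Let $X_1,X_2,\dots$ enumerate, by increasing $|\xi|$, the fields $\mathbf e\cos(\xi\cdot x)$ and $\mathbf e\sin(\xi\cdot x)$, where $\xi\in\mathbb Z^2$ and $\mathbf e$ is a coordinate vector. For small $\epsilon>0$, the maps
$$
\Phi_t=\mathrm{id}+\epsilon\sum_jj^{-4}t_jX_j,\qquad t\in[-2,2]^{\mathbb N},
$$
are diffeomorphisms with uniform $C^4$ bounds.

**Proposition A.1.** *If the $t_j$ are independent and uniformly distributed in $[-1,1]$, then $\Omega_t=\Phi_t(\Omega_0)$ satisfies* (G) *almost surely.*

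*Proof.* Let $k$ be large and define $h$ by $h^{3/2}=\exp(-k^{1/8})$. All constants below are uniform in $t$ and $j$.

Pull back the Dirichlet form by the unitary map $\psi\mapsto\sqrt{\det D\Phi_t}\,\psi\circ\Phi_t$. This gives uniformly equivalent forms $\mathfrak a_t$ on $H^1_0(\Omega_0)$, with bounded first and second derivatives in each $t_j$. The sum $\Sigma(t)=\lambda_1+\dots+\lambda_k$ is the minimum of $\sum_{i\le k}\mathfrak a_t(\psi_i)$ over orthonormal families. It is therefore Lipschitz and semiconcave in $t_j$, with constant $Ck^2$. Consequently,
$$
\mathcal D_j(t)=2\Sigma(t)-\Sigma(t+he_j)-\Sigma(t-he_j)\qquad\text{satisfies}\qquad\mathbb E|\mathcal D_j|\le Ck^2h^2.\tag{A.1}
$$

Suppose that $\lambda_{k+1}-\lambda_k\le h^{3/2}$ at $t$. For a unit vector $\psi\in\operatorname{span}(\phi_k,\phi_{k+1})$, Hadamard's computation gives
$$
\partial_{t_j}\mathfrak a_t(\psi)=-\epsilon j^{-4}\int_{\partial\Omega_t}(X_j\circ\Phi_t^{-1})\cdot\mathbf n\,|\partial_{\mathbf n}\psi|^2+O(kh^{3/2}).
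$$
The error is $2((A-\lambda_k)\psi,\psi')$, where $\psi'$ is the derivative of the transported function.

By Rellich's identity, $|\partial_{\mathbf n}\phi_k|\ge1$ at some boundary point. Choose $\psi$ so that $\partial_{\mathbf n}\psi$ vanishes there. Schauder estimates bound the $C^2$ norms of $\phi_k$ and $\psi$ by $k^C$. Hence $G=|\partial_{\mathbf n}\phi_k|^2-|\partial_{\mathbf n}\psi|^2$ is bounded by $k^C$ and is at least $\frac12$ on an arc of length $k^{-C}$. So there is a field $X$, compactly supported in $(-\pi,\pi)^2$, with $\|X\|_{C^4}\le k^C$ and
$$
\int_{\partial\Omega_t}(X\circ\Phi_t^{-1})\cdot\mathbf n\,G\ge k^{-C}.
$$
The Fourier coefficients of $X$ are $O(k^Cj^{-2})$. After enlarging $C$, we find $j\le k^C$ with
$$
|\partial_{t_j}\mathfrak a_t(\phi_k)-\partial_{t_j}\mathfrak a_t(\psi)|\ge k^{-C}.
$$
Use $(\phi_1,\dots,\phi_k)$ and $(\phi_1,\dots,\phi_{k-1},\psi)$ as competitors at $t\pm he_j$, taking the family with the smaller derivative at $t+he_j$. This gives
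$$
\mathcal D_j(t)\ge k^{-C}h-h^{3/2}-Ck^2h^2\ge\tfrac12k^{-C}h.
$$
By (A.1), Markov's inequality, and a union bound over $j$, the event $\lambda_{k+1}-\lambda_k\le h^{3/2}$ has probability at most $k^{C'}h$. This is summable in $k$. Hence almost surely $\lambda_{k+1}-\lambda_k\ge\exp(-k^{1/8})$ for all large $k$. A sufficiently large $m$ covers the remaining indices. ∎
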